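# On the Optimality of a Smooth Penalty Algorithm among Deterministic First-Order Methods for Problems with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many gradient evaluations a deterministic method needs to find an approximate Karush-Kuhn-Tucker (KKT) point of a nonconvex problem with a large number $m$ of inequality constraints. We assume Lipschitz gradients and Hessians, a bounded objective gradient, a bounded initial gap, and a uniform version of the generalized Mangasarian-Fromovitz constraint qualification (GMFCQ). The dimension and the norms of the constraint gradients are unrestricted. If the errors in stationarity and complementarity must be at most $\varepsilon$, and $m$ exceeds a fixed power of $1/\varepsilon$, the answer is
$$\min\{(\log m)^{1/6}\varepsilon^{-11/6},\ \varepsilon^{-2}\}$$
up to constant factors. The main result is the lower bound, which already holds for a linear objective and quadratic constraints. It shows that these problems are strictly harder than unconstrained ones, whose rate is $\varepsilon^{-7/4}$. The bound is attained by a penalty algorithm that solves only convex subproblems and returns a strictly feasible point. The algorithm smooths the exact penalty function, except in the range where $\varepsilon^{-2}$ is optimal.

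## 1. Introduction

This paper is concerned with the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i=1,\dots,m,\quad x\in R^n, \tag{NP}$$

where the functions are twice continuously differentiable and need not be convex. We write $g^+=\max\{0,g_1,\dots,g_m\}$, and norms without a subscript are Euclidean. A point $x$ is called an *$(\varepsilon,\mu)$-KKT point* if it is feasible and there is $\pi\in R^m_+$ with

$$\Big\|\nabla f(x)+\sum_{i=1}^m\pi_i\nabla g_i(x)\Big\|\le\varepsilon,\qquad \sum_{i=1}^m\pi_i|g_i(x)|\le\mu. \tag{1.1}$$

For $\mu=\varepsilon$ this is, by duality and within a factor of two, the usual criticality test: no step of length at most one that satisfies the linearized constraints decreases the linearized objective by more than $\varepsilon$.

Exact penalty functions turn (NP) into a nonsmooth unconstrained problem, and they are often smoothed so that the fast methods of smooth optimization can be applied. Gonzaga and Castillo [1] analyze such an algorithm with global minimization at each step. Liu, Wang, and Zhao [2] show that stationary points suffice. They assume bounded penalty values and gradients along the iterates, together with a condition GMFCQ that remains meaningful for unbounded sequences. Their iterates are then eventually feasible and accumulate only at KKT points. These results are asymptotic. They do not say how much is gained by smoothing, or whether another method could gain more.

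Without constraints the corresponding questions are settled. The optimal number of evaluations is of order $\varepsilon^{-2}$ for Lipschitz gradients [3]. It is of order $\varepsilon^{-7/4}$ if the Hessian is also Lipschitz, and $\varepsilon^{-5/3}$, up to a logarithm, if the third derivative is Lipschitz as well. The upper bounds are in [4, 5], and the matching lower bounds are due to Zhou [6].

With constraints, $O(\varepsilon^{-2})$ evaluations suffice for the nonsmooth exact penalty method with bounded penalty parameters [7], and for the method of [8] under a Mangasarian-Fromovitz condition. Two recent results point in opposite directions. Jiang et al. [9] reach $O(\varepsilon^{-7/4})$ under the linear independence constraint qualification on a compact level set, with constants that depend on $m$ and on the conditioning of the Jacobian. Hamaguchi, Marumo, and Takeda [10] prove that deterministic first-order methods need $\Omega(\varepsilon^{-2})$ evaluations even for a quadratic function on a known polytope. Their stationarity measure, however, demands exact complementarity, that is, $\mu=0$. Neither result determines the cost of (1.1) under a condition of Mangasarian-Fromovitz type.

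We use the following assumptions.

$(A_1)$ $f+g^+\ge0$ on $R^n$.

$(A_2)$ Each of $f,g_1,\dots,g_m$ has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian.

$(A_3)$ At each point $x$ under consideration, $\|\nabla f(x)\|\le G$, and there is $h$ with $\|h\|\le1$ and

$$g_i(x)+\nabla g_i(x)^Th\le g^+(x)-\alpha,\qquad i=1,\dots,m. \tag{1.2}$$

Here $\alpha>0$ is fixed. Condition (1.2) is a quantitative form of GMFCQ; see Proposition 3.4.

Let $\mathcal P_m$ be the class of problems, in any dimension, that satisfy these assumptions everywhere with $L=M=G=\alpha=1$ and come with a feasible point $x^0$ such that $f(x^0)\le1$. One *evaluation* returns the values and gradients of all the functions at one point. A deterministic first-order method may do arbitrary computations between evaluations. Let $\mathcal N(\varepsilon,\mu,m)$ be the least number of evaluations with which such a method can return an $(\varepsilon,\mu)$-KKT point of every problem in $\mathcal P_m$.

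**Theorem 1.1.** *There are absolute constants $\varepsilon_0,C_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $\varepsilon\le\mu\le\sqrt\varepsilon$, and $m\ge\varepsilon^{-C_0}$,*

$$\mathcal N(\varepsilon,\mu,m)\asymp\min\Big\{\Big(\frac{\log m}{\mu}\Big)^{1/6}\varepsilon^{-5/3},\ \varepsilon^{-2}\Big\}, \tag{1.3}$$

*where $\asymp$ means equality up to absolute constant factors. The lower bound holds even if $f$ is linear and every $g_i$ is a polynomial of degree at most two.*

The theorem has three consequences for deterministic methods on $\mathcal P_m$.

1. If $\mu=\varepsilon$ and $m$ is a sufficiently large fixed power of $1/\varepsilon$, the optimal exponent is $11/6$. Thus the exponent $7/4$ of [9] does not extend to this class with polylogarithmic dependence on $m$. Bounds on higher derivatives do not help.
2. The exponent $7/4$ is recovered only when the complementarity tolerance is relaxed to about $\sqrt\varepsilon$.
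3. The logarithm of $m$, which enters the algorithm as the smoothing error, is unavoidable. No bound independent of $m$ improves on $\varepsilon^{-2}$.

Our examples have a large dimension, many constraints, and large constraint gradients. We prove no lower bound for randomized methods, for fixed $m$, or for a class with a prescribed bound on $\|\nabla g_i\|$. The upper bound holds for every $m$, but it does not count the work of solving convex subproblems.

Several ingredients come from earlier work. The logarithm of a sum of exponentials is a classical smoothing; see [11]. Restarting a momentum method and averaging its iterates follows [5, 12]. Chains and resisting oracles are taken from [3, 13], a chain slowed down by quadratic paths is used in [6], and an unknown quadratic function over known constraints is used in [10]. The new part of the lower bound is a family of constraints that limits the decrease available along the chain, although no choice of its multipliers produces an approximate KKT point.

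Section 2 gives the smooth penalty function and a local upper model for it. Section 3 presents the algorithm and bounds its number of evaluations. Section 4 constructs the examples and proves Theorem 1.1. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Smooth Approximation to the $l_\infty$ Exact Penalty Function

For a penalty parameter $\beta\ge1$, put

$$c_0=f,\qquad c_i=f+\beta g_i+\mu/2,\quad i=1,\dots,m, \tag{2.1}$$

and define, for $r>0$,

$$F(x)=\max_i c_i(x),\qquad F_r(x)=r\log\sum_{i=0}^m e^{c_i(x)/r}. \tag{2.2}$$

The shift $\mu/2$ will force feasibility. Apart from it, $F$ is the exact penalty function $f+\beta g^+$, and for $m=1$ the function $F_r$ is that of [2] with $\phi(t)=\log(1+e^t)$.

Up to and including Theorem 3.2 we do not use the form (2.1). There $c=(c_0,\dots,c_m)$ is any family of functions with $L$-Lipschitz gradients and $M$-Lipschitz Hessians.

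**Definition 2.1.** A point $x$ is *$(\varepsilon,\mu)$-stationary* for a finite family $(c_i)$ with maximum $F$ if there is a probability vector $\lambda$ such that

$$\Big\|\sum_i\lambda_i\nabla c_i(x)\Big\|\le\varepsilon,\qquad \sum_i\lambda_i\big(F(x)-c_i(x)\big)\le\mu .$$

Fix $x$. Let $J$ be the Jacobian of $c$ at $x$, and let $p$ be the probability vector with $p_i=\exp((c_i(x)-F_r(x))/r)$. For $s>0$ set

$$D_s(v)=s\log\sum_ip_ie^{v_i/s}-p^Tv .$$

We need the following properties.

(I) $F\le F_r\le F+r\log(m+1)$.

(II) $D_s$ is convex, and $D_s(u+v)\le D_{s/2}(u)+D_{s/2}(v)$.

(III) $D_s(v)\le\|v\|_\infty^2/(2s)$.

(IV) If $q$ is the probability vector with $q_i$ proportional to $p_ie^{v_i/s}$, then $D_s(v)-D_{2s}(v)\ge\frac s4\|q-p\|_1^2$.

Property (I) is immediate. The inequality in (II) follows from convexity and $\frac12D_s(2u)=D_{s/2}(u)$, and (III) is Hoeffding's lemma. For (IV), let $b=\sum_i\sqrt{p_iq_i}$. Then $D_s(v)-D_{2s}(v)=-2s\log b$, while the Cauchy-Schwarz inequality gives $\|q-p\|_1^2\le4(1-b^2)\le-8\log b$.

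Property (IV) quantifies the monotonicity in the smoothing parameter that is used in [2]. To exploit it, we build a local model with the smaller parameter $r/4$:

$$\ell(d)=p^T\big(c(x+d)-c(x)\big),\qquad \psi(d)=D_{r/4}(Jd),\qquad \Psi=\ell+\psi. \tag{2.3}$$

The function $\ell$ has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian. The function $\psi$ is convex and is known after one evaluation at $x$. Its gradient is $J^T(q(d)-p)$, where the probability vector $q(d)$ has entries proportional to $p_i\exp(4(Jd)_i/r)$.

**Lemma 2.2.** *For every $d$,*

$$F_r(x+d)-F_r(x)\le\Psi(d)-\frac r{16}\|q(d)-p\|_1^2+\frac{L^2\|d\|^4}{4r}. \tag{2.4}$$

*Proof.* Write $c(x+d)-c(x)=Jd+v$, where $\|v\|_\infty\le L\|d\|^2/2$. The left side of (2.4) equals $\ell(d)+D_r(Jd+v)$. By (II) and (III), this is at most $\ell(d)+D_{r/2}(Jd)+L^2\|d\|^4/(4r)$. Now apply (IV) with $s=r/4$. □

## 3. The Algorithm and Its Complexity

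Given $\varepsilon$ and $\mu$, put

$$r=\frac{\mu}{5+\log(m+1)},\qquad \delta_0=\max\big\{(6M\varepsilon)^{1/2},\ (L^2\varepsilon^2/r)^{1/3}\big\}.$$

Suppose first that $\delta_0\le L$, and let

$$K=\big\lfloor\sqrt{L/\delta_0}\big\rfloor,\quad \delta=\frac L{K^2},\quad \rho=\frac{\varepsilon}{2\delta},\quad V=\frac\rho K,\quad E=\frac{\delta\rho^2}{16}=\frac{LV^2}{16}.$$

Since $\delta_0\le\delta\le L$, we have

$$M\rho\le\delta/12,\qquad L^2\rho^2/r\le\delta/4,\qquad L\rho^2\le r/4. \tag{3.1}$$

**Algorithm 1**

*Step 0.* Set $x=x^0$.

*Step 1.* Form $p$, $\ell$, and $\psi$ at $x$. Set $d_0=v_0=0$ and $k=0$.

*Step 2.* Put $y_k=d_k+v_k/2$ and compute

$$v_{k+1}=\arg\min_{\|v\|\le V}\Big\{\nabla\ell(y_k)^Tv+\psi(d_k+v)+\frac L2\|v-v_k\|^2\Big\},\qquad d_{k+1}=d_k+v_{k+1}.$$

*Step 3.* If $F_r(x+d_{k+1})\le F_r(x)-E$, replace $x$ by $x+d_{k+1}$ and go to Step 1. Otherwise increase $k$ by one, and go to Step 2 if $k<K$.

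*Step 4.* Return $\bar x=x+\bar y$ and $\lambda$, where $\bar y=\frac1K\sum_{k=0}^{K-1}y_k$ and $\lambda=\frac1K\sum_{k=1}^Kq(d_k)$.

If $\delta_0>L$, Algorithm 1 is understood to be the classical unsmoothed iteration; compare [7]. It computes the minimizer $d$ of

$$\max_i\{c_i(x)+\nabla c_i(x)^Td\}+\frac L2\|d\|^2 \tag{3.2}$$

and a multiplier $\lambda$ for it. It stops if $(x,\lambda)$ satisfies Definition 2.1, and otherwise replaces $x$ by $x+d$.

**Lemma 3.1.** *The point returned in Step 4 is $(\varepsilon,\mu)$-stationary, with multiplier $\lambda$.*

*Proof.* All $d_k$ and $y_k$ have norm at most $KV=\rho$. The optimality condition in Step 2 is

$$L(v_{k+1}-v_k)+\nabla\ell(y_k)+\nabla\psi(d_{k+1})+\theta_kv_{k+1}=0, \tag{3.3}$$

where $\theta_k\ge0$, and $\theta_k=0$ if $\|v_{k+1}\|<V$. We proceed in three parts.

(a) *An energy estimate.* Let $\ell_2$ be the second-order Taylor polynomial of $\ell$ at $0$, let $H=\nabla^2\ell(0)$, and let $A=LI-H/2\succeq(L/2)I$. Then

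$$\ell_2(d_{k+1})-\ell_2(d_k)=\nabla\ell_2(y_k)^Tv_{k+1}+\tfrac12(v_{k+1}-v_k)^THv_{k+1}.$$

Using the convexity of $\psi$, (3.3), and $\|\nabla\ell(y_k)-\nabla\ell_2(y_k)\|\le M\rho^2/2$, we obtain

$$\begin{aligned}(\ell_2+\psi)(d_{k+1})-(\ell_2+\psi)(d_k)&\le-(v_{k+1}-v_k)^TAv_{k+1}+\tfrac12M\rho^2V\\&\le\tfrac12v_k^TAv_k-\tfrac12v_{k+1}^TAv_{k+1}+\tfrac12M\rho^2V.\end{aligned}$$

Sum these inequalities and use $|\ell(d_k)-\ell_2(d_k)|\le M\rho^3/6$. By (3.1),

$$\Psi(d_k)\le-\frac L4\|v_k\|^2+\frac23M\rho^3\le-\frac L4\|v_k\|^2+E. \tag{3.4}$$

The last term of (2.4) is at most $E$ when $\|d\|\le\rho$. The test in Step 3 failed for $d_1,\dots,d_K$, so (2.4) and (3.4) give, with $q_k=q(d_k)$,

$$\Psi(d_k)\ge-2E,\qquad \frac L4\|v_k\|^2+\frac r{16}\|q_k-p\|_1^2\le3E. \tag{3.5}$$

Hence $\|v_k\|<V$, and every $\theta_k$ is zero. Also $\|q_k-p\|_1\le\sqrt3\,\delta/(2L)$ by (3.1), and the same bound holds for $\|\lambda-p\|_1$.

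(b) *The gradient.* Averaging (3.3) gives

$$\frac1K\sum_{k=0}^{K-1}\nabla\ell(y_k)+J^T(\lambda-p)=-\frac LKv_K .$$

The first term differs from $\nabla\ell(\bar y)$ by at most $\frac M{2K}\sum_k\|y_k-\bar y\|^2\le M\rho^2/2$. Since

$$\sum_i\lambda_i\nabla c_i(\bar x)=\nabla\ell(\bar y)+\sum_i(\lambda_i-p_i)\nabla c_i(\bar x),$$

the norm of this vector is at most

$$\frac{LV}K+\frac{M\rho^2}2+L\rho\|\lambda-p\|_1\le\Big(1+\frac1{24}+\frac{\sqrt3}2\Big)\delta\rho\le\varepsilon .$$

(c) *Complementarity.* We have $K\bar y=\sum_{k<K}d_k+d_{K-1}/2$ and $d_0=0$, so $\bar y$ is a convex combination of the $d_k$. Since $\Psi+\frac L2\|\cdot\|^2$ is convex, (3.4) gives $\Psi(\bar y)\le E+L\rho^2/2$. By (I) and (2.4),

$$F(\bar x)\le F_r(x)+2E+L\rho^2/2. \tag{3.6}$$

Let $\mathcal K_k=\sum_iq_{k,i}\log(q_{k,i}/p_i)$. The definition of $q_k$, followed by (3.3) and (3.5), yields

$$\begin{aligned}\frac r4\mathcal K_k&=\nabla\psi(d_k)^Td_k-\psi(d_k)\\&=-\nabla\ell(y_{k-1})^Td_k-L(v_k-v_{k-1})^Td_k-\psi(d_k)\\&\le-\Psi(d_k)+4L\rho^2\le2E+4L\rho^2 .\end{aligned}$$

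Since $c_i(x)=F_r(x)+r\log p_i$, we have $q_k^Tc(x)\ge F_r(x)-r\log(m+1)-r\mathcal K_k$. By (b), we also have $\lambda^Tc(\bar x)\ge\lambda^Tc(x)-\varepsilon\rho-L\rho^2/2$, where $\varepsilon\rho\le2L\rho^2$. Together with (3.6) and (3.1), these estimates give

$$F(\bar x)-\lambda^Tc(\bar x)\le r\log(m+1)+10E+19L\rho^2\le r\log(m+1)+5r=\mu .\qquad\square$$

Define

$$\mathcal R=\min\Big\{L\varepsilon^{-2},\ L^{1/2}M^{1/4}\varepsilon^{-7/4}+L^{5/6}\Big(\frac{\log(m+1)}\mu\Big)^{1/6}\varepsilon^{-5/3}\Big\}. \tag{3.7}$$

**Theorem 3.2.** *Suppose that $F(x^0)-\inf F\le\Delta$ and $\varepsilon^2\le L\mu$. Then Algorithm 1 returns an $(\varepsilon,\mu)$-stationary point after at most $C(1+(\Delta+\mu)\mathcal R)$ evaluations.*

*Proof.* Let $\delta_0\le L$. A round starting at Step 1 uses at most $2K$ evaluations, and every round but the last decreases $F_r$ by at least $E$. By (I) and $E\le r$, there are at most $(\Delta+\mu)/E$ rounds. The total is therefore at most $256(\Delta+\mu)\sqrt{L\delta_0}\,\varepsilon^{-2}$, and Lemma 3.1 applies to the output.

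Let $\delta_0>L$. The multiplier of (3.2) satisfies $J^T\lambda=-Ld$, and the optimal value is $\lambda^Tc(x)-L\|d\|^2/2$. Hence

$$F(x+d)\le F(x)-\big(F(x)-\lambda^Tc(x)\big)-\|J^T\lambda\|^2/(2L).$$

Each iteration that does not stop decreases $F$ by at least $\varepsilon^2/(2L)$.

In both cases the claim follows from $\mathcal R\asymp\min\{L,\sqrt{L\delta_0}\}\varepsilon^{-2}$. □

We now return to (NP), with $L$ and $M$ as in $(A_2)$.

**Algorithm 2**

*Step 0.* Set $\beta=1$.

*Step 1.* Apply Algorithm 1 to the family (2.1), starting from $x^0$, with constants $2\beta L$, $2\beta M$ and tolerances $(\varepsilon,\mu/5)$. Let $(x,\lambda)$ be the output, and put $\pi_i=\beta\lambda_i$ for $i\ge1$.

*Step 2.* Stop if all $g_i(x)<0$ and (1.1) holds. Otherwise double $\beta$ and go to Step 1.

**Theorem 3.3.** *Suppose that $(A_1)$ and $(A_2)$ hold, that $(A_3)$ holds at the points produced in Step 1, and that $3\varepsilon^2\le L\mu$. Let $\bar\beta=\max\{1,4(G+\varepsilon+\mu)/\alpha\}$. Then Algorithm 2 stops with $\beta\le\bar\beta$ at a strictly feasible $(\varepsilon,\mu)$-KKT point. The number of evaluations is at most*

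$$C\Big(\log(2\bar\beta)+\bar\beta\big(f(x^0)+\bar\beta g^+(x^0)+\mu\big)\mathcal R\Big).$$

*Proof.* We have $F\ge f+\beta g^+\ge0$, so Theorem 3.2 applies with $\Delta=f(x^0)+\beta g^+(x^0)+\mu/2$. By (1.2), for $i\ge1$,

$$\beta\nabla g_i(x)^Th\le F(x)-c_i(x)+\mu/2-\beta\alpha .$$

Multiplying by $\lambda_i$ and summing gives $-G-\varepsilon\le\mu-\beta\alpha(1-\lambda_0)$. Thus $\lambda_0\ge1/2$ as soon as $\beta\ge2(G+\varepsilon+\mu)/\alpha$.

In that case $F(x)-f(x)\le2\mu/5$, so $\beta g_i(x)\le-\mu/10$ for every $i$. Moreover,

$$\sum_{i\ge1}\pi_i|g_i(x)|=\sum_{i\ge1}\lambda_i\big(f(x)+\mu/2-c_i(x)\big)\le\mu/2+\mu/5 .$$

The gradient condition in (1.1) is that of Definition 2.1, so the algorithm stops. Replacing $(L,M)$ by $(2\beta L,2\beta M)$ multiplies (3.7) by at most $2\beta$. Summing over $\beta=1,2,4,\dots$ completes the proof. □

Finally we relate (1.2) to [2]. There a sequence $\{z^k\}$ is said to satisfy GMFCQ if it has a subsequence and a vector $h$ such that, along the subsequence, each $i$ has either $\limsup g_i(z^k)<0$ or $\limsup\nabla g_i(z^k)^Th<0$.

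**Proposition 3.4.** *Let $Z\subseteq R^n$ be any set, bounded or not. If the gradients $\nabla g_i$ are bounded on $Z$ and every sequence in $Z$ satisfies GMFCQ, then (1.2) holds on $Z$ for some $\alpha>0$.*

*Proof.* Otherwise choose $z^k\in Z$ at which (1.2) fails for $\alpha=1/k$. By GMFCQ there are a subsequence, a vector $h$ with $\|h\|\le1$, and $a>0$ such that each $i$ has $g_i(z^k)\le-a$ or $\nabla g_i(z^k)^Th\le-a$. Let $b>0$ bound the gradients, and put $t=\min\{1,a/(2b)\}$. Along the subsequence, the vector $th$ satisfies (1.2) with $\alpha=\min\{ta,a/2\}$. This is a contradiction. □

## 4. A Family of Examples and the Lower Bound

We first prove the lower bound for Definition 2.1. The notation of Algorithm 1 is no longer in force. Fix integers $k\ge1$ and $K\ge3$, and put

$$\delta=K^{-2},\quad \rho=\frac1{\sqrt k\,K},\quad B=kK^4,\quad S=\sqrt k\,K^3,\quad n_0=S^{24}. \tag{4.1}$$

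Then $\delta\rho=1/S$, $B\delta\rho^2=1$, and $\rho^2\le\delta$. Fix also an integer $N$ with $1\le N\le S^2/100$.

The first lemma combines four-wise independent signs [14] with the fourth moment method [15].

**Lemma 4.1.** *Split each $a\in R^{Bn_0}$ into $k$ consecutive parts $a^{(1)},\dots,a^{(k)}$ of length $K^4n_0$. There is a set $\Sigma\subseteq\{-1,1\}^{Bn_0}$ with $|\Sigma|\le2^k(2K^4n_0)^4$ such that*

$$\max_{\sigma\in\Sigma}7\sigma^Ta\ge4\sum_{l=1}^k\|a^{(l)}\|\qquad\text{for all }a .$$

*Proof.* Take a field of characteristic two whose size lies between $K^4n_0$ and $2K^4n_0$. Evaluate a uniformly random polynomial of degree at most three at $K^4n_0$ distinct points. Map half of the field to $1$ and the other half to $-1$. This gives a vector $v$ of four-wise independent uniform signs.

For a fixed vector $b$, we have $\mathbb E(v^Tb)^2=\|b\|^2$ and $\mathbb E(v^Tb)^4\le3\|b\|^4$. Hölder's inequality then gives $\mathbb E|v^Tb|\ge\|b\|/\sqrt3$. Let $\Sigma$ consist of all vectors $(\pm v,\dots,\pm v)$. Then $\max_\sigma\sigma^Ta\ge\mathbb E\sum_l|v^Ta^{(l)}|$, and $7/\sqrt3>4$. □

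**Example 4.2.** We describe a chain of scalar variables, its embedding in a larger space, and a family of functions on that space.

*The chain.* There are $N$ consecutive stages. Stage $e$ has the variables $\xi^e$, in the order

$$(t_1,y_1),\ w_{1,1},\dots,w_{1,K-1},\ (t_2,y_2),\ \dots,\ w_{B-1,K-1},\ (t_B,y_B),\ s .$$

We attach the superscript $e$ only when it is needed. Each pair $(t_j,y_j)$ is a *site*, and so is each of the other variables. The total number $T$ of sites satisfies $NBK/2\le T\le NBK\le S^4/100$.

Put $s^0=1$. Within stage $e$, put

$$o_0=\rho s^{e-1},\qquad o_j=t_j+y_j\ \ (1\le j\le B),\qquad t_{B+1}=s .$$

Let $I(o,t)\in R^{K-1}$ have the entries $K^{-1/2}((1-l/K)o+(l/K)t)$, $l=1,\dots,K-1$. For $1\le j<B$ define

$$\omega_j=w_j-I(o_j,t_{j+1}),\qquad W_j=\frac12\sum_{l=0}^{K-1}(\omega_{j,l+1}-\omega_{j,l})^2,$$

where $\omega_{j,0}=\omega_{j,K}=0$. Direct estimates give

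$$\|I(o,t)\|\le|o|+|t|,\qquad \|\omega_j\|^2\le2K^2W_j. \tag{4.2}$$

With $W=\sum_{j=1}^{B-1}W_j$, let

$$\Phi_e(\xi)=W-\delta\sum_{j=0}^Bo_jt_{j+1}+3\delta\sum_{j=1}^By_j^2-s^2. \tag{4.3}$$

If we write $w_{j,0}=o_j/\sqrt K$ and $w_{j,K}=t_{j+1}/\sqrt K$, then

$$W_j-\delta o_jt_{j+1}=\frac12\sum_{l=0}^{K-1}(w_{j,l+1}-w_{j,l})^2-\frac\delta2(o_j^2+t_{j+1}^2).$$

Consequently *every monomial of $\Phi_e$ involves one site or two adjacent sites*, and its coefficient is at most $C$ in absolute value. The only linear term is $-\delta\rho t_1$ in $\Phi_1$, which belongs to the first site.

*The embedding.* The vector $x$ has one block in $R^{n_0}$ for each scalar variable of the chain. We denote the blocks by $\mathbf t_j,\mathbf y_j,\mathbf w_{j,l},\mathbf s$, and write $x^e$ for all the blocks of stage $e$. Each site $\iota=1,\dots,T$ has a vector $b_\iota\in R^{n_0}$ with $\|b_\iota\|\le1$. Each chain variable is the inner product of its block with the vector of its site. This defines a linear map $x\mapsto\xi$ of norm at most one.

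Let $a(x^e)\in R^{Bn_0}$ have the entries

$$a_{j,i}=\mathbf t_{j,i}^2-\rho\,\mathbf y_{j,i},$$

ordered by $j$, so that each part in Lemma 4.1 covers $K^4$ values of $j$. Let $X$ be the set on which every coordinate of every block $\mathbf t_j,\mathbf y_j,\mathbf s$ lies in $[0,S]$.

*The functions.* The family consists of the *stage functions*

$$c_{e,\sigma}(x)=12(N+1-e)+7\sigma^Ta(x^e)+\delta\big(\|x^e\|^2-\|\xi^e\|^2\big)+\Phi_e(\xi) \tag{4.4}$$

for $1\le e\le N$ and $\sigma\in\Sigma$, together with

$$0,\qquad \|x\|^2-R^2,\qquad -\Gamma x_i,\qquad \Gamma(x_i-S). \tag{4.5}$$

Here $R=S^4$, the number $\Gamma>0$ is chosen later, and $x_i$ runs over the coordinates that are restricted in $X$. We call the last two types *box functions*.

All the functions have degree at most two, and their Hessians have norm at most an absolute constant $C_1\ge1$. There are at most $2^kS^{106}$ of them. Their maximum $F$ satisfies $F\ge0$ and $F(0)=12N$.

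The construction is meant to work as follows. A method will uncover only one site per evaluation. The maximum over $\sigma$ keeps a stage from falling by more than a constant until its last variable $s$ is used. On the other hand, the entries of $a$ are constant along parabolas. A direction tangent to these parabolas is a descent direction for all $\sigma$ at once, so no multiplier can cancel it.

We call the example *aligned* if every $b_\iota$ is a standard basis vector. The chain variables are then coordinates of $x$. We call the other coordinates *idle* and denote those of stage $e$ by $\tilde x^e$. The third term of (4.4) becomes $\delta\|\tilde x^e\|^2$. Put

$$Q_e=W+\delta\Big(\|\tilde x^e\|^2+\sum_{j=1}^B(t_j^2+y_j^2)\Big).$$

**Lemma 4.3.** *In an aligned example, for every $x\in X$ and every stage $e$,*

$$\max_\sigma c_{e,\sigma}(x)\ge12(N+1-e)+Q_e-(1+\delta)s^2-3, \tag{4.6}$$

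*and $\|x^e\|^2\le C(K^2Q_e+S^2)$.*

*Proof.* Since $\delta^2K^4=1$, Lemma 4.1 and the Cauchy-Schwarz inequality give

$$\max_\sigma7\sigma^Ta\ge(t_1^2-\rho y_1)+3\delta\sum_{j=1}^B(t_j^2-\rho y_j).$$

As $0\le\delta o_0\le\delta\rho S=1$, we have $t_1^2-\delta o_0t_1\ge-1/4$. We also have

$$\rho y_1\le\frac\delta2y_1^2+\frac12,\qquad 3\delta\rho\sum_{j=1}^By_j\le\delta\sum_{j=1}^By_j^2+\frac94,\qquad \sum_{j=1}^Bo_jt_{j+1}\le\sum_{j=1}^B\Big(\frac32t_j^2+\frac12y_j^2\Big)+s^2 .$$

Substitution in (4.4) proves (4.6). The bound on $\|x^e\|$ follows from (4.2). □

The next lemma says that at an approximately stationary point the stage functions can carry only a small total multiplier.

**Lemma 4.4.** *In an aligned example, let $x\in X$, let $z\ge0$ satisfy $z\ge c_{e,\sigma}(x)$ for all $e,\sigma$, and let $\lambda_{e,\sigma}\ge0$. Let $\nu$ be a nonnegative combination of box functions. Put*

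$$\eta=\Big\|\sum_{e,\sigma}\lambda_{e,\sigma}\nabla c_{e,\sigma}(x)+\nabla\nu\Big\|,\qquad \gamma=\sum_{e,\sigma}\lambda_{e,\sigma}\big(z-c_{e,\sigma}(x)\big)-\nu(x).$$

*Then $\sum_{e,\sigma}\lambda_{e,\sigma}\le C_2(S\eta+\gamma)$, where $C_2$ is an absolute constant.*

*Proof.* Let $\Lambda_e=\sum_\sigma\lambda_{e,\sigma}$. Let $\eta_e$ be the norm of the $x^e$-part of the vector defining $\eta$. Let $\gamma_e$ be the contribution to $\gamma$ of the stage functions and box functions of stage $e$. All these contributions are nonnegative, and $\sum\eta_e^2=\eta^2$, $\sum\gamma_e=\gamma$.

The box functions are affine and nonpositive on $X$. Therefore, if $d$ is supported on stage $e$ and $x+d\in X$, then

$$-\sum_{e',\sigma}\lambda_{e',\sigma}\nabla c_{e',\sigma}(x)^Td\le\eta_e\|d\|+\gamma_e. \tag{4.7}$$

The other stages depend on $x^e$ only through $s=s^e$, and

$$\frac{\partial c_{e,\sigma}}{\partial s}=-\delta o_B-2s,\qquad \frac{\partial c_{e+1,\sigma}}{\partial s}=-\delta\rho\,t_1^{e+1}\le0 .$$

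If $s\le S/2$, we may increase $s$ by $S/2$ in (4.7). This gives

$$\Lambda_e(\delta o_B+2s)\le\eta_e+2\gamma_e/S. \tag{4.8}$$

Put $z_e=z-12(N+1-e)$. These numbers increase with $e$ in steps of $12$, and $z_e\ge-0.12S^2$. By (4.6),

$$0\le Q_e\le z_e+(1+\delta)s^2+3. \tag{4.9}$$

In particular,

$$z_e\le-6\quad\Longrightarrow\quad (s^e)^2\ge|z_e|/4\ge1. \tag{4.10}$$

We distinguish three cases.

(a) *Suppose that $z_e\ge6$ or $s>S/2$.* Let $Y=z_e+s^2$. If $s>S/2$, then $z_e\ge-s^2/2$. Under either alternative, therefore, $Y\ge\max\{6,|z_e|\}$, and (4.9) gives $Q_e\le2Y$.

Define a direction $D$ on stage $e$ as follows.

- On the blocks $\mathbf y_j$ it equals $2\mathbf y_j$.
- On the chain variable $s$ it is zero.
- On the chain variables $w_j$ it equals $\omega_j+I(t_j+2y_j,t_{j+1})$.
- On every other coordinate of the stage it equals the value of that coordinate.

Then $x-D/2\in X$, and $\|D\|^2\le CK^2Q_e$ by (4.2). The derivatives of $a$ and $W$ along $D$ are $2a$ and $2W$. Write $P_\sigma=c_{e,\sigma}(x)-12(N+1-e)$, and let $\tilde y$ collect the idle coordinates of the blocks $\mathbf y_j$. Differentiating term by term gives

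$$\begin{aligned}\nabla c_{e,\sigma}(x)^TD&=2P_\sigma+2s^2+2\delta\|\tilde y\|^2+\delta o_0t_1+\delta t_Bs+6\delta\sum_{j=1}^By_j^2-\delta\sum_{j=1}^{B-1}y_jt_{j+1}\\&\ge2P_\sigma+2s^2-Q_e/24\\&\ge Y-2\big(z-c_{e,\sigma}(x)\big).\end{aligned}$$

Now (4.7) with $d=-D/2$ yields $\Lambda_eY\le C(K\sqrt Y\eta_e+\gamma_e)$. Hence

$$\Lambda_e\le C\Big(\frac{K\eta_e}{\sqrt{1+|z_e|}}+\gamma_e\Big). \tag{4.11}$$

(b) *Suppose that $z_e\le-6$ and $s\le S/2$.* Then (4.8) and (4.10) give (4.11) again.

(c) *Suppose that $|z_e|<6$ and $s\le S/2$.* This happens for at most one stage. Either $e=1$ or $z_{e-1}<-6$, so $o_0\ge\rho$ by (4.10). We claim that

$$\Lambda_e\le C(S\eta_e+\gamma_e). \tag{4.12}$$

If $o_B\ge\rho/6$, this follows from (4.8). Otherwise there is $j\in\{1,\dots,B\}$ with $o_{j-1}\ge\rho/6>o_j$.

Let $h$ be the direction that increases $t_j$ at rate $1$ and $y_j$ at rate $2t_j/\rho\le1/3$, and moves the adjacent chain variables $w$ so that every $\omega$ stays fixed. Then $\|h\|\le C$ by (4.2), and $x+(S/2)h\in X$. The derivatives of $a$ and $W$ along $h$ vanish. Using $4t_jy_j\le o_j^2$, we obtain for every $\sigma$

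$$\nabla c_{e,\sigma}(x)^Th=-\delta o_{j-1}-\delta\Big(1+\frac{2t_j}\rho\Big)t_{j+1}+\frac{12\delta t_jy_j}\rho\le-\frac{\delta\rho}6+\frac{\delta\rho}{12}=-\frac1{12S}.$$

Thus (4.7) with $d=(S/2)h$ proves (4.12).

It remains to sum over the stages. We have

$$\sum_e\frac1{1+|z_e|}\le C(1+\log N)\le CkK^4=\frac{CS^2}{K^2}.$$

The lemma follows from (4.11), (4.12), and the Cauchy-Schwarz inequality. □

Exact alignment cannot be hidden from a method, because a single query can have all its coordinates nonzero. We therefore extend the conclusion to nearly aligned examples.

**Lemma 4.5.** *There are absolute constants $\kappa\in(0,1)$ and $K_0\in\mathbb N$ with the following property. Let $K\ge K_0$, and let $\Gamma$ be sufficiently large in terms of $k,K,N$. If every $b_\iota$ lies within $\tau=S^{-10}$ of a standard basis vector, then no point with $s^N=0$ is $(\kappa/S,\kappa)$-stationary for the family (4.4)–(4.5).*

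*Proof.* Put $\kappa=1/(5C_2+4)$. We take $K_0$, and hence $S$, large in terms of $\kappa$ and the absolute constants below.

Suppose that $x$ is such a point, with multiplier $\lambda$, and let $z=F(x)\ge0$. Let $c^\circ_{e,\sigma}$ be the stage functions of the nearby aligned example, and define the idle coordinates with respect to that example. The two maps $x\mapsto\xi$ differ by at most $\tau$ in norm. Hence

$$|c_{e,\sigma}(x)-c^\circ_{e,\sigma}(x)|\le C\tau(1+\|x\|)^2,\qquad \|\nabla c_{e,\sigma}(x)-\nabla c^\circ_{e,\sigma}(x)\|\le C\tau(1+\|x\|). \tag{4.13}$$

(a) *A bound on $x$.* Let $d$ be obtained from $x$ by doubling the idle coordinates of all blocks $\mathbf y_j$. In $c^\circ_{e,\sigma}$ these coordinates occur only in linear terms and in $\delta\|\tilde x^e\|^2$. The remaining linear terms have a coefficient vector of norm at most $7\rho\sqrt B+1\le CK$. Therefore

$$\nabla c^\circ_{e,\sigma}(x)^Td\ge2\big(c^\circ_{e,\sigma}(x)-c^\circ_{e,\sigma}(0)\big)-CK\|x\| .$$

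Each function $c$ in (4.5) satisfies $\nabla c(x)^Td\ge\theta(c(x)-c(0))$ for some $\theta\in\{1,2\}$. Every function of the family has $c(0)\le12N$, and $\theta c(x)\ge z-2(z-c(x))$ for both values of $\theta$. Averaging with the weights $\lambda$, and using (4.13) and $\|d\|\le2\|x\|$, we get

$$z\le C\big(N+K\|x\|+\tau(1+\|x\|)^2\big). \tag{4.14}$$

Also $\|x\|^2\le z+R^2$. If $z\ge R^2$, the right side of (4.14) is at most $Cz(N/R^2+K/R+\tau)<z$, which is impossible. Thus $z<R^2$ and $\|x\|\le2R$. Now (4.14) gives $z\le CKR$.

(b) *The box functions.* Let $\hat x$ be the projection of $x$ onto $X$. Each coordinate moves by at most $z/\Gamma\le R^2/\Gamma$. On the ball of radius $2R$, the gradients of all functions other than the box functions are bounded independently of $\Gamma$ and of the $b_\iota$. Hence, for large $\Gamma$, we have $\|x-\hat x\|\le1$ and, by (4.13),

$$|c_{e,\sigma}(x)-c^\circ_{e,\sigma}(\hat x)|+\|\nabla c_{e,\sigma}(x)-\nabla c^\circ_{e,\sigma}(\hat x)\|\le C\tau R^2\le\kappa/S. \tag{4.15}$$

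In particular, $\hat z=z+\kappa/S$ is an upper bound for all $c^\circ_{e,\sigma}(\hat x)$.

Every box function has either $c(\hat x)=0$ or $c(\hat x)\ge c(x)$, so

$$-c(\hat x)\le z-c(x). \tag{4.16}$$

Let $\nu$ be the sum of the box functions with their weights from $\lambda$. Of the two box functions of a coordinate, at least one is at most $-\Gamma S/2$ at $x$. The functions with this property have total weight at most $2\kappa/(\Gamma S)$. The two weights of a coordinate differ by at most $\|\nabla\nu\|/\Gamma$, and stationarity bounds $\|\nabla\nu\|$ independently of $\Gamma$. So for large $\Gamma$ the box functions have total weight at most $\kappa$.

(c) *The two remaining functions.* Apply Lemma 4.3 at $\hat x$. It gives $Q_e\le\hat z+2S^2+3\le CKR$, and then

$$\|\hat x\|^2\le CNK^3R\le CR^2/S .$$

Thus $\|x\|^2\le R^2/2$. The function $\|x\|^2-R^2$ therefore has weight at most $2\kappa/R^2\le\kappa$, and it contributes at most $\kappa/S$ to the norm of the weighted gradient.

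Since $s^N=0$ at $x$, the corresponding aligned coordinate of $\hat x$ is at most $\tau\|x\|\le1$. By (4.6) with $e=N$, we have $\hat z\ge7$. Hence $z\ge6$, and the zero function has weight at most $\kappa$.

(d) *Conclusion.* By (b) and (c), the stage functions have total weight at least $1-3\kappa$. Apply Lemma 4.4 to the aligned example at $(\hat x,\hat z)$. By (4.15), (4.16), and (c), we have $\eta\le3\kappa/S$ and $\gamma\le2\kappa$. It follows that $1-3\kappa\le5C_2\kappa$, contrary to the choice of $\kappa$. □

**Theorem 4.6.** *There are absolute constants $\mu_0,c_*,C_0>0$ with the following property. Let $0<\varepsilon\le\mu\le\mu_0$ and $m\ge\varepsilon^{-C_0}$. For every deterministic first-order method there are $m$ polynomials of degree at most two, with Hessians of norm at most one and with maximum $F$ satisfying $F\ge0$ and $F(0)\le1$, on which the method needs at least*

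$$c_*\min\Big\{\Big(\frac{\log m}\mu\Big)^{1/6}\varepsilon^{-5/3},\ \varepsilon^{-2}\Big\}$$

*evaluations to return an $(\varepsilon,\mu)$-stationary point.*

*Proof.* We first run the method on Example 4.2, with $K$ and $\Gamma$ as in Lemma 4.5, and choose the vectors $b_\iota$ during the run. Let $x^{(1)},\dots,x^{(T)}$ be its first $T$ query points. If it stops after fewer than $T$ evaluations, fill the remaining places with its output.

When $x^{(\iota)}$ is presented, consider the blocks of site $\iota$ in $x^{(1)},\dots,x^{(\iota)}$. They span a subspace of $R^{n_0}$ of dimension at most $2T$. Let $\Pi$ be the orthogonal projector onto it. Its trace is at most $2T$, so some standard basis vector $\mathbf e$ satisfies

$$\|\Pi\mathbf e\|^2\le2T/n_0\le\tau^2 .$$

Put $b_\iota=\mathbf e-\Pi\mathbf e$.

The later vectors are chosen by the same rule. Hence the chain variables of all sites $\iota,\dots,T$ vanish at $x^{(\iota)}$. The function $\Phi_e(\xi)-\delta\|\xi^e\|^2$ couples only adjacent sites and has no linear term beyond the first site. Its partial derivatives with respect to the sites after $\iota$ therefore vanish there as well. So all values and gradients at $x^{(\iota)}$ are determined by $b_1,\dots,b_\iota$, and the answers agree with the example that is finally obtained.

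At $x^{(T)}$ we have $s^N=0$. By Lemma 4.5, the method needs at least $T$ evaluations to return a $(\kappa/S,\kappa)$-stationary point.

Next put $v=\mu/\kappa$, and replace each function $c(x)$ by $v\,c(x/\sqrt{C_1v})$. The new Hessians have norm at most one, and the new maximum equals $12Nv$ at the origin. An $(\varepsilon,\mu)$-stationary point of the new family gives a $(\kappa/S,\kappa)$-stationary point of the old one, provided that

$$S\le S_*:=\frac1\varepsilon\sqrt{\frac{\kappa\mu}{C_1}} .$$

Since $\varepsilon\le\mu$, we have $S_*^2\ge\kappa/(C_1\mu)$, which is large when $\mu_0$ is small. Choose

$$k=\Big\lfloor\min\Big\{\frac12\log_2m,\ \frac{S_*^2}{K_0^6}\Big\}\Big\rfloor,\qquad K=\Big\lfloor\Big(\frac{S_*}{\sqrt k}\Big)^{1/3}\Big\rfloor,\qquad N=\Big\lfloor\min\Big\{\frac{S^2}{100},\ \frac1{12v}\Big\}\Big\rfloor .$$

Then $k\ge1$, $K\ge K_0$, $S_*/8\le S\le S_*\le1/\varepsilon$, $N\asymp1/\mu$, and $12Nv\le1$.

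With $C_0=212$, a value we have not tried to optimize, the number of functions is at most $2^kS^{106}\le m$. We add copies of the zero function to make it exactly $m$. Finally,

$$T\ge\frac12NkK^5=\frac12Nk^{1/6}S^{5/3}\asymp\frac1\mu\,\min\Big\{\log m,\ \frac\mu{\varepsilon^2}\Big\}^{1/6}\Big(\frac{\sqrt\mu}\varepsilon\Big)^{5/3},$$

which is the asserted bound. □

*Proof of Theorem 1.1.* On $\mathcal P_m$, Theorem 3.3 applies with $\bar\beta\le C$. Since $\mu\le\sqrt\varepsilon$, we have $\varepsilon^{-7/4}\le\mu^{-1/6}\varepsilon^{-5/3}$. This gives the upper bound in (1.3).

For the lower bound, take the families $c_1,\dots,c_m$ of Theorem 4.6 for the tolerances $(2\varepsilon,2\mu)$, and consider

$$\min_{x,z}\ z\qquad\text{s.t.}\quad c_i(x)-z\le0,\quad i=1,\dots,m, \tag{4.17}$$

with the feasible starting point $(0,1)$. Assumption $(A_1)$ holds because $F\ge0$, and $(A_2)$ holds because the Hessians are constant and have norm at most one. Assumption $(A_3)$ holds everywhere with $G=\alpha=1$ and $h=(0,1)$. So (4.17) belongs to $\mathcal P_m$, and an evaluation for it is the same as an evaluation of the $c_i$.

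Let $(x,z)$ be an $(\varepsilon,\mu)$-KKT point of (4.17), with multiplier $\pi$. Then $\sum_i\pi_i\ge1-\varepsilon\ge1/2$ and $z\ge F(x)$. Dividing $\pi$ by its sum shows that $x$ is $(2\varepsilon,2\mu)$-stationary for the $c_i$. Theorem 4.6 now gives the lower bound in (1.3). □
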